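# A Purely Electrical Threshold Decides Whether Action Waves Conduct Traveling Impulses in a Stretch-Triggered Model Axon

Claude

*Autonomous unpublished manuscript*

## Abstract

El Hady and Machta described the deformation that accompanies an action potential as an electrically driven surface wave, the Action Wave (AW). They left open whether it can act back on the impulse. We couple their linear long-wave mechanics, with its isotropic electrostrictive drive, to a conductance-based cable. The cable contains a channel that opens with a fixed time course when the hoop tension reaches a threshold $\theta$, and it has a stable rest state to which it returns. We prove three results for this model.

First, the AW has no resonance. The tension it carries is bounded by the voltage waveform alone, even at the sound speed. Second, there is an explicit critical tension $\theta_c$, independent of radius, stiffness, density and viscosity. If $\theta>\theta_c$, every traveling impulse has speed $O(\sqrt D)$, where $D$ is the cable diffusivity. If $\theta<\theta_c$, there are impulses whose speed has a positive limit as $D\to0$. Third, for $D=0$ and small $\theta$, a local stimulus generates impulses that converge exponentially to the fastest traveling one.

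## Significance

It is debated whether the mechanical part of a nerve impulse is a by-product or a carrier of the signal. The question has seemed to depend on elastic constants that are poorly known. We show that in the AW model, with a tension-triggered channel, these constants set the speed of steady mechanical conduction but have no influence on whether it is possible. That is decided by the voltage trace of a single patch of membrane.

## Introduction

The Hodgkin–Huxley equations [2] describe conduction without mechanics, yet axons deform as an impulse passes [3]. El Hady and Machta [1] computed the deformation produced by a prescribed voltage pulse. They suggested that the response becomes resonant when the electrical and mechanical speeds match, and that a mechanical signal arriving ahead of the voltage could influence ion channels. Rvachev [4] had proposed a stronger hypothesis, in which a pressure pulse activates channels, is regenerated by the resulting spike, and sets the conduction speed.

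Testing these ideas requires a closed loop in which neither the voltage nor the speed is prescribed. Coupled axon models with phenomenological forces have been studied mainly numerically [6]. Rigorous pulses are known for a cardiac model with different mechanics [7]. The soliton theory [5] concerns a pulse that needs no regeneration. We know of no earlier sharp criterion for conduction by the AW.

Here we obtain one. The main observation is that the radial and axial electrostrictive forces combine into the derivative of the hydrodynamic mobility. The response to a traveling voltage is then a logarithmic derivative, and its mechanical precursor has gain exactly one in every axon.

Several of our tools have precedents. Firing-time descriptions, fast and slow wave branches, and linear stability from a monotone response are familiar in synaptic networks [8]. With exponential coupling, the firing times there obey a local differential law [10]. Stress-triggered fronts in overdamped tissue were studied in [11], and Bernstein functions are an established tool for waves with memory [12].

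## Results

We first define the coupled model and bound its mechanical response. We then find the threshold for traveling impulses and treat the initial value problem. The proofs are in the Supplementary Text.

### A stretch-triggered channel closes the loop

The axon is a tube of radius $r_0$ and hoop modulus $\kappa$. The fluid inside and outside has density $\rho$ and viscosity $\eta$. We call these four positive numbers the *mechanics*. With $h$ the relative change of radius and $l$ the axial strain, the potential energy of [1] is

$$\int\big(\pi r_0\kappa h^2-2\pi r_0P\,(h+l)\big)\,dz,\qquad P=C_0V^2. \tag{1}$$

Here $C_0$ is the specific capacitance and $V$ is measured from rest. As in [1], the surface potentials are taken to cancel the resting potential. The drive is isotropic in the sense that it couples to the area strain $h+l$. We work with the hoop tension $N=\kappa h$.

Define the sound speed $c_s=\sqrt{\kappa/(2\rho r_0)}$, the viscous time $t_v=\rho r_0^2/\eta$, and

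$$m(s)=2\int_0^\infty\frac{J_1(x)^2}{x}\,\frac{st_v}{st_v+x^2}\,dx=1-2I_1(\sqrt{st_v})\,K_1(\sqrt{st_v}).$$

This is the function $2M_{11}$ of [1], with $s=-i\omega$. In the long-wave limit used there, the Fourier transform in $z$ and Laplace transform in $t$ give

$$\hat N=-\frac{c_s^2k^2\,s\,m'(s)}{s^2+c_s^2k^2m(s)}\,\hat P. \tag{2}$$

For $s>0$, the profile $e^{s(t-z/c)}$ propagates freely at the speed

$$c(s)=c_s\sqrt{m(s)},$$

which increases from $0$ to $c_s$.

Let $Y=(V,w)$ collect the voltage and $n$ gating variables, and let $\mathbf e=(1,0,\dots,0)$. The electrical equation is

$$\partial_tY=D\,\partial_z^2V\,\mathbf e+F(Y)+\gamma(t-T(z))\,(E-V)\,\mathbf e. \tag{3}$$

The last term is the mechanosensitive current. Each point is triggered at most once, at the time $T(z)$ determined by

$$N(z,t)<\theta\ \text{ for } t<T(z),\qquad N(z,T(z))=\theta\ \text{ if } T(z)<\infty, \tag{4}$$

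where $\theta>0$. We call $(F,\gamma,E,C_0)$ the *membrane* and assume the following.

- **(H1)** $F$ is smooth near a box $B=[V_-,V_+]\times[0,1]^n$ and points weakly inward on its faces. It vanishes at $Y_0=(0,w_0)\in B$, and all eigenvalues of $F'(Y_0)$ have negative real part.
- **(H2)** $0<E\le V_+$. The function $\gamma\ge0$ vanishes for $t\le0$, is smooth on $[0,\infty)$, and has $\gamma'(0+)>0$. It decays exponentially together with its first two derivatives.
- **(H3)** The response $U(t)$ of an isolated patch, at rest until it is triggered at $t=0$, returns to $Y_0$.

The Hodgkin–Huxley equations have the box structure in (H1). Stability of rest and return to rest are assumptions on the parameters.

Let $P_0(t)$ be the value of $C_0V^2$ along $U$. It belongs to $C^3(\mathbb R)$, vanishes for $t\le0$, and begins as a positive multiple of $t^4$. It decays exponentially together with its first three derivatives.

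### Isotropic electrostriction cannot drive a resonance

The first theorem concerns (2) alone, so it applies whatever produces the voltage.

**Theorem 1.** *The following hold for every choice of the mechanics.*

*(a) If $P=0$ for $t<0$, then $\int_0^t\!\int N^2\le\int_0^t\!\int P^2$ for all $t>0$. If also each $P(z,\cdot)$ is integrable, with Fourier transform bounded in modulus by $g(\omega)$, then $|N|\le\frac3{2\pi}\int g(\omega)\,d\omega$.*

*(b) Let $P=p(t-z/c)$ with $c>0$, where $p$ and $p'$ are continuous, bounded, and exponentially small at $-\infty$. Then the profile of $N$ is*

$$N(t)=\int R(t-t')\,p'(t')\,dt',\qquad 0\le R\le1. \tag{5}$$

*For $t<0$, we have $R(t)=e^{st}$ if $c=c(s)<c_s$, and $R(t)=0$ if $c\ge c_s$. If $p(+\infty)=0$, then $|N|\le\frac12\int|p'|$.*

For a single-humped pulse, the tension therefore never exceeds the peak of $C_0V^2$. This remains true at $c=c_s$ and for arbitrarily small viscosity.

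### The threshold for mechanical conduction is purely electrical

A *traveling impulse* is a nonconstant solution $Y(t-z/c)\in B$ of (2)–(4), with $c>0$, that tends to $Y_0$ at both ends. We require exponential decay of $Y-Y_0$ and $Y'$ at the leading end. After a time shift, either $T(z)=z/c$, or $T\equiv\infty$ and the impulse is purely electrical. Define

$$A(s)=s\int_0^\infty e^{-st}P_0(t)\,dt,\qquad \theta_c=\max_{s>0}A(s).$$

The function $A$ is positive and analytic, and it tends to zero at $0$ and $\infty$. It depends only on the membrane, and $\theta_c<\max P_0$.

**Theorem 2.** *Assume (H1)–(H3).*

*(a) For $D=0$, a traveling impulse exists if and only if $\theta\le\theta_c$. Up to translation, the impulses are exactly $U(t-z/c)$ with*

$$c=c_s\sqrt{m(s)},\qquad A(s)=\theta. \tag{6}$$

*(b) If $\theta>\theta_c$, every traveling impulse satisfies $c\le\Lambda\sqrt D$, for every $D$ and every choice of the mechanics. The constant $\Lambda$ depends only on the membrane and $\theta$.*

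*(c) Let $\theta<\theta_c$, and let $s_0$ be any point where $A-\theta$ changes sign; there are at least two. Fix $r_0,\rho,\eta$. For all sufficiently small $D/\kappa$ there is a traveling impulse, with $c/c(s_0)\to1$ as $D/\kappa\to0$.*

Consider stiffening an axon while holding $D$ and $\theta$ fixed. If $\theta<\theta_c$, it acquires arbitrarily fast impulses. If $\theta>\theta_c$, its conduction speed stays bounded.

### A local stimulus selects the fastest impulse

We now take $D=0$, so that the AW is the only link between different points. The axon is at rest for $t\le0$, and a segment of length $L$ is triggered at $t=0$. A solution is a measurable function $T:\mathbb R\to[0,\infty]$ that vanishes on the segment and obeys (4) elsewhere. Then $Y(z,t)=U(t-T(z))$. We measure time in a fixed unit.

**Theorem 3.** *Assume (H1)–(H3) and $D=0$.*

*(a) There is $\theta_1>0$ such that for $\theta<\theta_1$ the problem has exactly one solution. For some $a>0$ and constants $T_\pm$,*

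$$T(z)=|z|/c_*+T_\pm+O(e^{-a|z|})\qquad(z\to\pm\infty),$$

*where $c_*$ is the largest speed given by (6). The number $\theta_1$ depends only on the membrane, an upper bound for $t_v$, and a positive lower bound for $L/c(1)$.*

*(b) If $\theta>\theta_2:=\frac1{2\pi}\int|\hat P_0(i\omega)|\,d\omega$, no point outside the segment is ever triggered, for any $L$ and any mechanics.*

In particular, the range in (a) does not shrink as the axon becomes thin and strongly damped.

### The bounds restrict which sensors could conduct

For $C_0=10^{-2}\,\mathrm{F/m^2}$ and a $100\,\mathrm{mV}$ spike, $\theta_c<10^{-4}\,\mathrm{N/m}$. The tension quoted in [1] for an effect on sodium channels is about $10^{-2}\,\mathrm{N/m}$. That paper estimated a similar gap for particular parameters. Theorems 1 and 2 show that, within the model, no choice of elastic constants or matching of speeds closes it.

A tethered channel might instead respond to a radial displacement $d_0$, so that $\theta=\kappa d_0/r_0$. At $D=0$ it supports a traveling impulse exactly when $\kappa\le\theta_cr_0/d_0$, and then

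$$c^2=\frac{\theta\,m(s)}{2\rho d_0}<\frac{\theta_c}{2\rho d_0}.$$

With the hair-cell sensitivity $d_0=0.3\,\mathrm{nm}$ quoted in [1], this gives $c<13\,\mathrm{m/s}$ for every radius and stiffness. The squid giant axon conducts at about $21\,\mathrm{m/s}$.

## Discussion

Conduction of the kind proposed in [4] is possible in the AW model, but it requires a very sensitive channel. At fixed $\theta$, the membrane determines the rate $s$, and the mechanics converts that rate into a speed. For thin axons, (6) becomes

$$c^2\sim\frac{\kappa r_0s}{8\eta}\log\frac1{st_v}.$$

Up to the logarithm this is the square-root law of cable theory, so that law is a weak test between the two mechanisms. For thick axons $c/c_s\to1$.

The absence of resonance depends on isotropy. For a purely radial drive, $-sm'$ in (2) is replaced by $m$, and the precursor is multiplied by $-m/(sm')$. This factor tends to $-1$ for thin axons and grows like $-2\sqrt{st_v}$ for thick ones. We take the relative sign of the two forces from the energy (1), in agreement with the combination $M_{11}+M_{12}$ in the supplement of [1]. Equation 4 of its arXiv version prints the opposite relative sign, and its Fig. 2 describes an inward precursor. The precursor obtained from (1) is outward.

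Some questions remain open. We have not proved stability for $D>0$. We have not settled the initial value problem for $\theta_1\le\theta\le\theta_2$, where unsteady propagation such as the lurching waves of [9] is conceivable. Theorems 2 and 3 assume all-or-none triggering. Sensors of axial displacement and active contractile forces lie outside our results.

## Supplementary Text

### S1. Calculation of the response

In the long-wave limit the pressure is uniform across the tube and vanishes outside. Varying (1) gives the internal pressure $(N-P)/r_0$ and the axial surface force $-\partial_zP$. The axial velocity $u$ therefore satisfies

$$\rho\,\partial_tu-\eta\Delta_\perp u=-\partial_z\Big[\frac{N-P}{r_0}\mathbf 1_{r<r_0}+P\,\delta(r-r_0)\Big],\qquad 2\pi r_0^2\,\partial_th+\partial_z\!\int_{r<r_0}\!u=0 .$$

A Hankel transform in $r$, with wavenumber $x/r_0$, eliminates $u$:

$$\rho r_0s^2\hat h+k^2\int_0^\infty\Big[(\hat N-\hat P)\frac{J_1^2}{x}+\hat P\,J_0J_1\Big]\frac{st_v}{st_v+x^2}\,dx=0 .$$

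Now $J_0-J_1/x=J_1'$, and integration by parts gives

$$\int_0^\infty J_1J_1'\,\frac{st_v}{st_v+x^2}\,dx=\int_0^\infty J_1^2\,\frac{st_v\,x}{(st_v+x^2)^2}\,dx=\tfrac12\,s\,m'(s).$$

This proves (2).

We can write $m(s)=\int\frac{s}{s+x}\,\mu(dx)$, where $\mu$ is a probability measure on $(0,\infty)$ with almost everywhere positive density. Thus $m$ is a complete Bernstein function. This class is closed under $f\mapsto\sqrt f$ and $f\mapsto s/f$ [13, Ch. 7], so it contains $\varphi(s)=s/c(s)$. Since $\varphi(0+)=0$ and $\varphi(s)/s\to1/c_s$ at infinity, the representation theorem [13, Ch. 6] gives

$$\chi(s):=\varphi(s)-\frac s{c_s}=\int\frac{s}{s+x}\,\tilde\mu(dx)=\int_0^\infty(1-e^{-su})\,\nu(u)\,du,$$

with $\tilde\mu$ a nonzero positive measure and $\nu>0$.

Using $\chi-s\chi'=\varphi\,sm'/(2m)$, we invert (2) in $k$:

$$\hat N(z,s)=\int(\chi-s\chi')\,e^{-|y|\varphi}\,\hat P(z-y,s)\,dy-\frac{sm'}{m}\,\hat P(z,s). \tag{7}$$

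All responses in this paper are given by this causal formula.

### S2. Proof of Theorem 1

**(a)** For $\operatorname{Re}s\ge0$ and $s\neq0$, the integral representations give

$$|m'|\le\int\frac{x\,\mu(dx)}{|s+x|^2}\le\operatorname{Re}\frac ms,\qquad |\chi-s\chi'|\le\int\frac{|s|^2\,\tilde\mu(dx)}{|s+x|^2}\le\operatorname{Re}\chi. \tag{8}$$

The multiplier in (2) has modulus $c_s^2k^2|m'|/|s+c_s^2k^2m/s|$, which is at most one by (8). Plancherel's theorem and causality give the first claim.

For the second, invert (7) on the imaginary axis. By (8), $|sm'/m|\le1$ and

$$\int_0^\infty|\chi-s\chi'|\,e^{-y\operatorname{Re}\chi}\,dy\le1. \tag{9}$$

The local term and each of the half-lines $y>0$ and $y<0$ therefore contribute at most $\frac1{2\pi}\int g$.

**(b)** Put $M=c/c_s$. Define $s_c$ by $c(s_c)=c$, with $s_c=\infty$ if $M\ge1$. For $0<\operatorname{Re}s<s_c$ we have $\operatorname{Re}\varphi(s)\ge\varphi(\operatorname{Re}s)>\operatorname{Re}s/c$. Hence, for small $\operatorname{Re}s>0$, the integral (7) converges for the two-sided Laplace transform of the traveling drive. It gives

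$$\hat N=\frac{m'(s)}{M^2-m(s)}\;s\hat p .$$

We use the exponential representation [14]. If $f$ is analytic with positive imaginary part in the upper half-plane, then

$$\log f(s)=\text{const}+\int_{\mathbb R}\Big(\frac1{x-s}-\frac{x}{1+x^2}\Big)\xi(x)\,dx,\qquad \xi(x)=\frac{\arg f(x+i0)}\pi\in[0,1].$$

Take $f=m-M^2$. Then $\xi=1$ on $(0,s_c)$ and $\xi=0$ on $(s_c,\infty)$. Differentiate, use $\int_{\mathbb R}(x-s)^{-2}dx=0$, and put $\zeta(x)=1-\xi(-x)$. By analytic continuation,

$$\frac{m'}{M^2-m}=\frac1{s_c-s}+\int_0^\infty\frac{\zeta(x)}{(s+x)^2}\,dx\qquad(0<\operatorname{Re}s<s_c),$$

where the first term is absent if $s_c=\infty$. This is the transform of

$$R(t)=e^{s_ct}\quad(t<0),\qquad R(t)=\int_0^\infty\zeta(x)\,te^{-xt}\,dx\quad(t>0).$$

Since $0\le\zeta\le1$, we have $0\le R\le1$. If $p$ vanishes at both ends, the positive and negative parts of $p'$ each have integral $\frac12\int|p'|$, which gives the last claim. ∎

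For later use, $R(t)$ is continuous in $c\in(0,c_s)$ for each $t\ne0$. This follows by dominated convergence, since $\operatorname{Im}m(-x+i0)>0$ for almost every $x>0$.

### S3. Proof of Theorem 2

**(a)** A linearly stable equilibrium has no nonconstant orbit that approaches it backward in time. So for $D=0$ an impulse must be triggered, and its profile is $U$. For $t\le0$, (5) gives $N(t)=A(s)e^{st}$ if $c=c(s)$, and $N(t)=0$ if $c\ge c_s$. Thus (4) is equivalent to (6).

For $D>0$, put $\varepsilon=D/c^2$. A triggered profile solves

$$Y'=\varepsilon V''\,\mathbf e+G(t,Y),\qquad G(t,Y)=F(Y)+\gamma(t)(E-V)\,\mathbf e. \tag{10}$$

**Lemma 1.** *There are $\varepsilon_0,\lambda,C>0$, depending only on the membrane, such that for $0<\varepsilon\le\varepsilon_0$ equation (10) has exactly one solution $Y^\varepsilon$ in $B$ with $Y^\varepsilon(-\infty)=Y_0$. It tends to $Y_0$ at $+\infty$. It is continuous in $\varepsilon$ locally uniformly in $t$, and it tends to $U$ uniformly on $\mathbb R$ as $\varepsilon\to0$. Its voltage satisfies*

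$$|V|+|V'|+\varepsilon|V''|\le C\varepsilon e^{\lambda t}\qquad(t\le0). \tag{11}$$

*If $\gamma$ is replaced by zero, the only such solution is $Y_0$.*

*Proof. Construction.* Extend $G=(G_V,G_w)$ by composing it with the nearest-point projection onto $B$. It is then bounded, and Lipschitz in $Y$ with some constant $L_G$ in the maximum norm. Put $\lambda=4L_G$ and require $\varepsilon\lambda\le\frac12$. Define

$$\mathcal K_\varepsilon f(t)=\int_0^\infty e^{-x}f(t+\varepsilon x)\,dx.$$

For bounded $V$, the voltage equation is equivalent to $V'=\mathcal K_\varepsilon G_V$.

In the norm $\|f\|=\sup e^{-\lambda t}|f(t)|$, the operator $\mathcal K_\varepsilon$ has norm at most $2$. Hence

$$Y\mapsto Y_0+\int_{-\infty}^t(\mathcal K_\varepsilon G_V,\,G_w)\,dt'$$

is a contraction with constant $\frac12$ on $\{\|Y-Y_0\|<\infty\}$. Call its fixed point $Y^\varepsilon$. It solves the extended equation, and $Y^0=U$. We have $\int_{-\infty}^t\mathcal K_\varepsilon f=\int_{-\infty}^tf+\varepsilon\mathcal K_\varepsilon f$ and $\|\varepsilon\mathcal K_\varepsilon-\varepsilon'\mathcal K_{\varepsilon'}\|\le4|\varepsilon-\varepsilon'|$. Therefore $\|Y^\varepsilon-Y^{\varepsilon'}\|\le C|\varepsilon-\varepsilon'|$.

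*Bounds.* The gating variables stay in $[0,1]$ by (H1). If $V$ exceeded $V_+$, there would be a time with $V>V_+$ and $V'>0$. From then on $\varepsilon V''=V'-G_V\ge V'$, which contradicts the boundedness of $V'=\mathcal K_\varepsilon G_V$. The same argument applies at $V_-$, so $Y^\varepsilon\in B$.

Next, $V''=\mathcal K_\varepsilon\frac{d}{dt}G_V$ gives $|V''|\le C\min(1,e^{\lambda t})$. Together with $V'=G_V+\varepsilon V''$ and $\|Y^\varepsilon-U\|\le C\varepsilon$, this proves (11).

*Large times.* We have $Y'=F(Y)+f$ with $|f|\le C(\gamma+\varepsilon)$. By linear stability, a solution that is close to $Y_0$ at time $t_0$ and has small forcing afterward satisfies

$$\sup_{t\ge t_0}|Y-Y_0|\le C\Big(|Y(t_0)-Y_0|+\sup_{t\ge t_0}|f|\Big),\qquad \limsup_{t\to\infty}|Y-Y_0|\le C\limsup_{t\to\infty}|f|.$$

Taking $t_0$ large by (H3), and then $\varepsilon$ small, proves uniform convergence to $U$. The formulas for $V'$ and $V''$ give $\limsup|f|\le C\varepsilon\limsup|Y-Y_0|$. Hence $Y^\varepsilon\to Y_0$ for small $\varepsilon$.

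*Uniqueness.* For $t<0$, (10) is an autonomous system for $(V,V',w)$. A solution in $B$ with $Y(-\infty)=Y_0$ also has $V'(-\infty)=0$. As $\varepsilon\to0$, $n+1$ eigenvalues of the equilibrium converge to those of $F'(Y_0)$. The trace shows that the remaining one is $1/\varepsilon+O(1)>\lambda$. By the unstable manifold theorem $\|Y-Y_0\|<\infty$, so $Y$ is the fixed point. The same argument applies with $\gamma=0$, where the fixed point is $Y_0$. ∎

Let $p_\varepsilon$ be $C_0V^2$ along $Y^\varepsilon$. By (11), $|p_\varepsilon|+|p_\varepsilon'|+|p_\varepsilon''|\le C\varepsilon e^{\lambda t}$ for $t\le0$. Split (5) at $t'=0$ and use $0\le R\le1$. For $c=c(s)$ this gives

$$N(0)=s\int_0^\infty e^{-st}p_\varepsilon\,dt+O(\varepsilon)=A(s)+o(1)\qquad(\varepsilon\to0). \tag{12}$$

For $c\ge c_s$ it gives $N(0)=O(\varepsilon)$. The errors are uniform in $s$ and in the mechanics.

**(b)** Let $\theta>\theta_c$. For $\varepsilon$ below some $\varepsilon_1$ that depends only on the membrane and $\theta$, these estimates exclude $N(0)=\theta$. Lemma 1 excludes untriggered impulses. Thus every impulse has $D/c^2\ge\varepsilon_1$.

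**(c)** Choose an arbitrarily small interval around $s_0$ at whose ends $A-\theta$ has opposite signs. For $s$ in this interval put $c=c(s)$, so that $\varepsilon=O(D/\kappa)$. The value $N(0)$ is continuous in $s$ by Lemma 1 and the continuity of $R$. By (12), it equals $\theta$ for some $s$ once $D/\kappa$ is small.

It remains to check that this is the first crossing. For $t\le0$,

$$N(t)=e^{st}\!\int_0^\infty e^{-st'}p_\varepsilon'\,dt'+\int_t^0e^{s(t-t')}p_\varepsilon'\,dt'+\int_0^\infty R(u)\,p_\varepsilon'(t-u)\,du .$$

The last two terms and their derivatives are $O(\varepsilon)$. So $N(t)=\theta e^{st}+O(\varepsilon)$ in $C^1((-\infty,0])$. For small $\varepsilon$, $N$ is strictly increasing on $[-1,0]$ and is below $\theta$ on $(-\infty,-1]$. This proves (4). ∎

### S4. Proof of Theorem 3

Choose the unit of length so that $\chi(1)=1$. Let $S_y$, $y\ge0$, be the increasing Lévy process with $\mathbb E\,e^{-sS_y}=e^{-y\chi(s)}$. Since $\chi(s)/s\to0$ at infinity, $\mathbb P(S_y<r)>0$ for every $r>0$. Put

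$$b(u)=u\int_u^\infty\nu\quad(u>0),\qquad Q=b*P_0'',\qquad W(y,\tau)=\mathbb E\,Q(\tau-S_y).$$

The Laplace transform of $b$ is $(\chi-s\chi')/s^2$. The local term in (7) vanishes until $z$ is triggered, so for $t\le T(z)$,

$$N(z,t)=\int W\big(|z-z'|,\ t-T(z')-|z-z'|/c_s\big)\,dz'. \tag{13}$$

The functions $W$ and $\partial_\tau W$ are continuous and vanish for $\tau\le0$. Since $\hat b(1)\le1$, there is $C_1$, depending only on the membrane, with

$$|Q|,\,|Q'|\le C_1e^{\tau},\qquad |W|,\,|\partial_\tau W|\le C_1e^{\tau-y}. \tag{14}$$

Let the segment be $[-L,0]$. We first solve on $z>0$, treating $T\ge0$ on $z<-L$ as arbitrary given data. Introduce the retarded trigger time $\tau(z)=T(z)-z/c_s$. The right-going tension and its first crossing time are

$$H(z,\sigma)=\int_{-\infty}^zW(z-z',\sigma-\tau(z'))\,dz',\qquad \tau_H(z)=\inf\{\sigma:H(z,\sigma)\ge\theta\}.$$

Because $T\ge0$, only a bounded range of $z'$ contributes. So $H$ is continuous, and it vanishes for $\sigma\le-z/c_s$.

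#### Step 1. Points are triggered in order

**Lemma 2.** *Rule (4) holds on $z>0$ if and only if $\tau=\tau_H$ there. If $\tau=\tau_H$ on $(0,Z)$, then $\tau_H$ is positive and nondecreasing on $[0,Z)$.*

*Proof.* Assume either that (4) holds on $z>0$, with $Z=\infty$, or that $\tau=\tau_H$ on $(0,Z)$. We claim that $\tau(x)\ge\tau_H(z)$ for $0\le z<x<Z$.

Fix $\sigma_1<\tau_H(z)$, and suppose that $\Sigma=\{x\in(z,Z):\tau(x)\le\sigma_1\}$ is nonempty. Choose $x\in\Sigma$ with $T(x)<\inf_\Sigma T+\epsilon$. At time $T(x)$ the tension at $x$ equals $\theta$. Under the second assumption, this is true of its right-going part.

Since $S$ has independent stationary increments, the points to the left of $z$ contribute

$$\mathbb E\,H(z,\tau(x)-S_{x-z})\le\max_{\sigma\le\sigma_1}H(z,\sigma)<\theta.$$

A point $x'>z$ contributes only if $T(x')+|x-x'|/c_s<T(x)$. This forces $x'\in\Sigma$, so both $|x-x'|/c_s$ and $T(x)-T(x')$ are below $\epsilon$. By (14), these points contribute $O(\epsilon)$ in total. Small $\epsilon$ gives a contradiction, which proves the claim.

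The claim gives monotonicity, and $\tau_H(0)>0$ gives positivity. When $Z=\infty$, the claim also shows that no point to the right of $z$ affects $z$ before the retarded time $\tau_H(z)$. Hence the two triggering rules agree. ∎

By (9), $|H|\le\int_0^\infty\sup_\tau|W(y,\tau)|\,dy\le\theta_2$. Lemma 2 and its mirror image now prove Theorem 3(b).

#### Step 2. The response is monotone in a wedge

Choose $\delta>0$ with $P_0'''>0$ on $(0,4\delta]$. Then $Q'=b*P_0'''>0$ on the same interval.

**Lemma 3.** *There is $\beta_0\in(0,\frac12]$ such that $\partial_\tau W(y,\tau)>0$ for $y\ge0$ and $0<\tau\le3\delta+\beta_0y$.*

*Proof.* For $\tau\le4\delta$ this follows from $\mathbb P(S_y<\tau)>0$. For $\tau>4\delta$, the wedge condition implies $\tau<4\beta_0y$.

Put $\Phi(r)=\mathbb P(S_y\le r)$ and $I=\int_0^\delta u\,\nu(u)\,du$. The identity $\mathbb E[S_ye^{-sS_y}]=y\chi'e^{-y\chi}$ gives

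$$r\,\Phi(r)\ge\mathbb E[S_y;\,S_y\le r]=y\int_0^\infty\Phi(r-u)\,u\,\nu(u)\,du\ge yI\,\Phi(r-\delta).$$

Thus $\Phi(r-\delta)\le\varrho\,\Phi(r)$ for all $r\le\tau$, where $\varrho=4\beta_0/I$.

Let $q=\min_{[\delta,2\delta]}Q'>0$. Split $\mathbb E\,Q'(\tau-S_y)$ according to the interval $[j\delta,(j+1)\delta)$ that contains $\tau-S_y$. The terms $j=0,2,3$ are nonnegative, so

$$\partial_\tau W\ge\Phi(\tau-\delta)\Big[(1-\varrho)\,q-C_1\sum_{j\ge4}e^{(j+1)\delta}\varrho^{\,j-1}\Big].$$

This is positive for small $\beta_0$. ∎

Set

$$\ell=\delta/\beta_0,\qquad L'=\min(L,\ell,c_s\delta/2),\qquad \theta_1=L'\,Q(\delta/4)\,\mathbb P(S_{2\ell}<\delta/4).$$

By Lemma 3,

$$W(y,\tau)\ge\theta_1/L'\qquad\text{for } 0\le y\le2\ell,\quad \delta/2\le\tau\le3\delta+\beta_0y. \tag{15}$$

We check that $\theta_1$ can be chosen uniformly. In our units $\chi$ depends only on $t_v$. Since $m\sim\frac14st_v\log(1/st_v)$ as $st_v\to0$, we have $\chi(s)\to\sqrt s$ and $\chi'(s)\to1/(2\sqrt s)$ as $t_v\to0$. The family therefore extends continuously to $t_v=0$, where $\nu$ is still positive.

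By the continuity theorem for Laplace transforms, the measures $u\,\nu(u)\,du$ and $b(u)\,du$ and the laws of $S_y$ vary continuously in the vague topology. On a compact range $0\le t_v\le t_{\max}$, the numbers $I$, $q$ and $Q(\delta/4)$ thus have positive lower bounds. This fixes $\beta_0$ and $\ell$, and then $\mathbb P(S_{2\ell}<\delta/4)$ has a positive lower bound too. Finally, $c_s=m(1)^{-1/2}-1$ and $c(1)=1-m(1)^{1/2}$ are bounded below on this range. So $L'$ is bounded below when $L/c(1)$ is.

From now on $\theta<\theta_1$.

#### Step 3. The solution exists and stays in the wedge

Suppose that a continuous $\tau$ equals $\tau_H$ on $(0,Z)$ and satisfies

$$\tau(z)-\tau(z')\le3\delta+\beta_0(z-z')\qquad(0<z<Z,\ z'<z). \tag{16}$$

Then all contributions to $H(z,\tau(z))=\theta$ are nonnegative. Two situations are impossible by (15).

- If $z\le\ell$ and $\tau(z)\ge\delta$, the interval $[-L',0]$ alone contributes at least $\theta_1$.
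- If $\ell\le x<z\le x+\ell$ and $\tau(z)\ge\tau(x)+\delta$, the interval $(x-L',x]$ alone contributes at least $\theta_1$, because $\tau$ is nondecreasing.

Hence $\tau(z)\le\delta+\beta_0z$, and $\tau(z)-\tau(x)\le\delta+\beta_0(z-x)$ for $\ell\le x<z$. Since $\tau(z')\ge0$ for all $z'<Z$, it follows that (16) holds with $2\delta$ in place of $3\delta$.

We use this margin to continue past a finite $Z$. Put $\tau_Z=\tau(Z-)$ if $Z>0$. If $Z=0$, put $\tau_Z=\tau_H(0)$, which is less than $\delta$ by (15). In both cases $H(Z,\tau_Z)=\theta$. By Lemma 3, $H(Z,\cdot)$ is nondecreasing up to $\tau_Z+\delta$, and on that range its derivative is positive wherever its value is. So $\tau_Z=\tau_H(Z)$ and the crossing is transversal.

For $z>Z$, split $H$ into the contributions from $z'\le Z$ and from $(Z,z)$. Near $(Z,\tau_Z)$, the first part is known and has a uniformly Lipschitz inverse in $\sigma$. By (14), the second part is $O(z-Z)$, and so is its Lipschitz constant with respect to $\sigma$ and to $\tau(\cdot)$ in the supremum norm.

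Fix a small $\epsilon<\delta/2$. On a short interval beyond $Z$, the contraction principle gives a unique measurable solution of $H(z,\tau(z))=\theta$ with $|\tau-\tau_Z|\le\epsilon$, and this solution is continuous. It satisfies (16), so by Lemma 3 it is the first crossing.

Any other solution that agrees with ours up to $Z$ has $\tau\ge\tau_Z$ beyond $Z$, by Lemma 2. The same splitting then gives $H(z,\tau_Z+\epsilon)>\theta$ for $z$ near $Z$. That solution therefore lies in the range of uniqueness.

Starting from $Z=0$, we obtain a unique solution on $(0,\infty)$, and it satisfies (16).

#### Step 4. The trigger times converge

The function $\mathcal A(\beta)=\int_0^\infty W(y,\beta y)\,dy$ is continuous and strictly increasing on $[0,\beta_0]$. It has $\mathcal A(0)=0$, and $\mathcal A(\beta_0)\ge\theta_1$ by (15). Let $\beta_*\in(0,\beta_0)$ solve $\mathcal A(\beta_*)=\theta$.

By (13), $\mathcal A(\beta)$ is the tension at the trigger time of a wave with $1/c=\beta+1/c_s$. It therefore equals $A(s)$ for $c=c(s)$. Since $\beta_*$ is the smallest positive root, $\beta_*+1/c_s=1/c_*$.

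Put $d(z)=\tau(z)-\beta_*z$, and subtract $\mathcal A(\beta_*)=\theta$ from $H(z,\tau(z))=\theta$. By (14) and (16), distances $y>z$ contribute $O(e^{-z/2})$. For $y<z$, the difference of the integrands is $d(z)-d(z-y)$ times

$$\int_0^1\partial_\tau W\big(y,\ (1-u)\beta_*y+u\,[\tau(z)-\tau(z-y)]\big)\,du .$$

The argument stays in the wedge, and it is at least $\beta_*y/2$ for $u\le\frac12$. After normalization we obtain, for $z>2$,

$$d(z)=\int_0^zk_z(y)\,d(z-y)\,dy+O(e^{-z/2}),\qquad k_-(y)\le k_z(y)\le Ce^{-y/2}. \tag{17}$$

Here $k_z$ is a probability density on $(0,z)$, and $k_-$ is a fixed positive continuous function on $(0,\infty)$.

We conclude with a coupling argument of the standard renewal type [15]. Fix $x\ge2$. Start a Markov chain at $z>x$, let it jump to the left with the densities $k$, and stop it when it enters $(0,x]$. Each jump exceeds $1$ with probability at least $\int_1^2k_-$. The expected number of visits to any unit interval is therefore uniformly bounded. If $\pi_z$ is the law of the stopping point, (17) gives

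$$d(z)=\int d(x')\,\pi_z(dx')+O(e^{-x/2}),\qquad \pi_z\big((0,x-j]\big)\le Ce^{-j/2}. \tag{18}$$

Taking $x=2$ shows that $d$ is bounded.

Apply the tail bound with $x+J$ in place of $x$, for a fixed large $J$. It shows that the chain visits $(x,x+J]$ with probability at least $\frac12$. From there, one jump lands in $(x-2,x-1)$ with density at least $\min_{[1,J+2]}k_-$. So all the laws $\pi_z$, $z>x$, dominate a common measure whose mass $\alpha>0$ is independent of $x$.

Let $\Omega(x)$ be the oscillation of $d$ on $(\max(x,0),\infty)$. Subtract (18) for two starting points and cancel the common measure. For every integer $j\ge1$ this gives

$$\Omega(x)\le(1-\alpha)\,\Omega(x-j)+C\sum_{i\ge j}e^{-i/2}\,\Omega(x-i-1)+Ce^{-x/2}.$$

Choose $j$ large, and then $a\in(0,\frac14)$ small, so that

$$(1-\alpha)e^{aj}+C\sum_{i\ge j}e^{-i/2+a(i+1)}<1.$$

Then $\sup_{x\le X}e^{ax}\Omega(x)$ is bounded independently of $X$. Hence $d$ converges exponentially, which is the required expansion of $T$ at $+\infty$.

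Finally, a signal needs time at least $L/c_s$ to cross the segment. By the local uniqueness in Step 3, the solution on either side up to time $t$ depends only on the other side up to time $t-L/c_s$. Solving on successive time intervals of this length gives a unique solution on the whole axon. Steps 1–4 apply to each side, with the other side as the given data. ∎

## References

1. A. El Hady and B. B. Machta, Mechanical surface waves accompany action potential propagation, *Nat. Commun.* **6**, 6697 (2015); arXiv:1407.7600.
2. A. L. Hodgkin and A. F. Huxley, *J. Physiol.* **117**, 500 (1952).
3. K. Iwasa, I. Tasaki and R. C. Gibbons, *Science* **210**, 338 (1980).
4. M. M. Rvachev, On axoplasmic pressure waves and their possible role in nerve impulse propagation, arXiv:0911.0939.
5. T. Heimburg and A. D. Jackson, *Proc. Natl. Acad. Sci. USA* **102**, 9790 (2005).
6. J. Engelbrecht, T. Peets and K. Tamm, Electromechanical coupling of waves in nerve fibres, arXiv:1802.07014; J. Engelbrecht, K. Tamm and T. Peets, On phenomenology of physical effects in axons, arXiv:2604.04590.
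7. M. Holzer, A. Doelman and T. J. Kaper, Existence and stability of traveling pulses in a reaction–diffusion-mechanics system, *J. Nonlinear Sci.* **23**, 129 (2013).
8. G. B. Ermentrout, *J. Comput. Neurosci.* **5**, 191 (1998); P. C. Bressloff, *J. Math. Biol.* **40**, 169 (2000).
9. D. Golomb and G. B. Ermentrout, *Proc. Natl. Acad. Sci. USA* **96**, 13480 (1999).
10. J. Nissel et al., Periodically modulated traveling waves in integrate-and-fire networks: recursive speed law and propagation failure, arXiv:2609.33006.
11. T. Idema and A. J. Liu, Mechanical signaling via nonlinear wavefront propagation in a mechanically-excitable medium, arXiv:1304.3657.
12. J. Prüss, *Evolutionary Integral Equations and Applications* (Birkhäuser, 1993); A. Giusti and F. Mainardi, A dynamic viscoelastic analogy for fluid-filled elastic tubes, arXiv:1505.06694.
13. R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed. (de Gruyter, 2012).
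14. N. Aronszajn and W. F. Donoghue, *J. Analyse Math.* **5**, 321 (1956).
15. T. Lindvall, *Lectures on the Coupling Method* (Wiley, 1992).
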